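\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\vk{P}}
\newcommand{\EE}{\vk{E}}
\newcommand{\pk}[1]{\PP\{#1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\de}{{\vk{\delta}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\QED}{\hfill $\qedsymbol$}

\begin{document}
\title[Scale Mixtures without Regular Variation]{Exact Tail Asymptotics in Scale Mixture Models without Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the joint survivor probability of $\vk X=R\vk U$ in a direction $\vk a\in(0,\infty)^d$. The radius $R>0$ is unbounded, independent of $\vk U$ and in the Gumbel max-domain of attraction, and $S=\min_i(U_i/a_i)_+$ has finite non-zero moments of all positive orders. We prove an exact asymptotic formula under one condition, on the variance of $\ln S$ after exponential tilting. The result contains Hashorva's theorem for the unconstrained dependence model, and it allows $\vk U$ to be irregular, exponentially flat at its extreme points, or unbounded. For a class of smooth radii, which includes the chi, Weibull and log-normal ones, the condition is also necessary. If $S$ is bounded and $\ln R$ has an increasing hazard rate up to tail equivalence, then the formula holds with no further assumption on $\vk U$, outside a set of thresholds of finite logarithmic measure. This bound on the exceptional set is best possible. Applications concern joint conditional excesses and the accuracy of moment bounds.
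\end{abstract}

\maketitle

\section{Introduction}
Consider a scale mixture
\[
\vk X=(X_1,\dots,X_d)=R\,\vk U,\qquad d\ge 1,
\]
in which the radius $R>0$ and the random vector $\vk U=(U_1,\dots,U_d)$ are independent. In the whole paper the distribution function $F$ of $R$ has an infinite upper endpoint and belongs to the Gumbel max-domain of attraction. Thus $\overline F=1-F$ satisfies
\begin{equation}\label{eq:gumbel}
\lim_{x\to\infty}\frac{\overline F(x+t/w(x))}{\overline F(x)}=e^{-t},\qquad t\in\R,
\end{equation}
with some positive function $w$, and we write $F\in GMDA(w)$. For a direction $\vk a\in(0,\infty)^d$ put
\[
S:=\min_{i\le d}\,(U_i/a_i)_+,\qquad p(x):=\pk{X_i>a_ix,\ i\le d}=\pk{RS>x}.
\]
We are interested in the exact asymptotics of $p(x)$, and in the effect of small changes of the $d$ thresholds.

Our starting point is the result of Hashorva (2012) on the unconstrained dependence model (Model A). There $d=2$, $\vk a=(1,a)$ and $U_1\in(0,1]$. The function $t\mapsto\pk{S>1-t}$ is regularly varying at $0$, and the limits
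\begin{equation}\label{eq:modelA}
\varphi(s,\delta,\eta)=\lim_{x\to\infty}\frac{\pk{U_1>1-(s-\delta)/x,\ U_2>a(1-(s-\eta)/x)}}{\pk{S>1-1/x}}
\end{equation}
exist for $s>0$ and $\delta,\eta\ge0$. With $v(x)=xw(x)$ and $J_{\delta,\eta}=\int_\delta^\infty\varphi(s,\delta,\eta)e^{-s}\,ds$, the conclusion is
\begin{equation}\label{eq:old}
\PP\Bigl\{X_1>x\Bigl(1+\frac{\delta}{v(x)}\Bigr),\,X_2>ax\Bigl(1+\frac{\eta}{v(x)}\Bigr)\Bigr\}
\sim J_{\delta,\eta}\,\PP\Bigl\{S>1-\frac1{v(x)}\Bigr\}\overline F(x).
\end{equation}

Regular variation of the bounded factor at its endpoint is also the basis of the exact asymptotics in Hashorva, Pakes and Tang (2010) and Foug\`eres and Soulier (2010), and of the second-order expansions in Hashorva, Ling and Peng (2013). Engelke, Opitz and Wadsworth (2019) rely on it when a Gumbel radius multiplies a bounded vector. For homogeneous functions of Gaussian and related vectors, Hashorva, Korshunov and Piterbarg (2015) and Ievlev (2026) work with local assumptions near the extremal set. D\k{e}bicki, Farkas and Hashorva (2018) admit an arbitrary bounded factor when $w$ is regularly varying, but in that generality they obtain the max-domain of attraction of the product and not its tail. A different line of work treats two factors which both have smooth light tails; see Balkema, Kl\"uppelberg and Resnick (1993) and Asmussen et al.\ (2017) for sums, and Arendarczyk and D\k{e}bicki (2011) for products.

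In this paper no local form is prescribed for the law of $\vk U$. Suppose only that
\begin{equation}\label{eq:mom}
0<M(\lambda):=\EE\{S^\lambda\}<\infty,\qquad \lambda>0.
\end{equation}
The formula that we study is
\begin{equation}\label{eq:main}
\pk{X_i>a_ix(1+\delta_i/\lambda),\ i\le d}\sim
\overline F(r)\Bigl(\frac rx\Bigr)^{\lambda}\,\EE\Bigl\{\min_{i\le d}e^{-\delta_i}(U_i/a_i)_+^\lambda\Bigr\},\quad x\to\infty,
\end{equation}
where $\delta_i\ge0$. Here $v$ is a smooth version of $xw(x)$, and $r,\lambda$ solve
\begin{equation}\label{eq:saddle}
\lambda=v(r),\qquad x=r\exp\bigl((\ln M)'(\lambda)\bigr).
\end{equation}
One can read \eqref{eq:main} as the lemma of Breiman (1965) with an index $\lambda$ that moves with the threshold. We prove the following.
\begin{itemize}
\item[(i)] For every $F\in GMDA(w)$, formula \eqref{eq:main} holds if $rv'(r)(\ln M)''(v(r))\to0$. Model A always satisfies this condition, and there \eqref{eq:main} reduces to \eqref{eq:old}. For a log-normal radius the condition holds whenever $S$ is bounded.
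\item[(ii)] The condition is necessary if $v$ is increasing and satisfies a Lipschitz-type assumption. This covers chi, gamma, Weibull and log-normal radii.
\item[(iii)] If $v$ is non-decreasing and $S$ is bounded, then \eqref{eq:main} holds without any further assumption, outside a set $\Ex$ with $\int_\Ex dx/x<\infty$. When $rv'(r)\to\infty$, this bound on $\Ex$ cannot be improved.
\end{itemize}

Two of the ideas used are borrowed. Exponential tilting at a saddle point such as \eqref{eq:saddle} is the method of Balkema, Kl\"uppelberg and Resnick (1993), where both tilted laws are asymptotically normal. Exceptional sets of finite logarithmic measure come from Wiman--Valiron theory, and the idea of controlling a tilted variance by integrating it is that of Rosenbloom (1962). In our setting the tilted law of $\ln S$ need not have any limit. We replace the limit theorem by an inequality with absolute constants, Lemma \ref{lem:key}.

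The paper is organised as follows. Section 2 contains (i) and (ii), together with examples, and Section 3 contains (iii). Two applications follow in Section 4. The proofs are collected in Section 5.

\section{Tail Asymptotics Under a Variance Condition}
By the von Mises representation (Resnick (1987), Proposition 1.4), any $F$ as in \eqref{eq:gumbel} satisfies
\begin{equation}\label{eq:G}
\overline F(x)\sim G(x):=K\exp\Bigl(-\int_1^x\frac{v(t)}{t}\,dt\Bigr),\qquad x\to\infty,
\end{equation}
with $K>0$ and a locally absolutely continuous $v:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:v}
v(x)\sim xw(x)\to\infty,\qquad \frac{xv'(x)}{v(x)^2}\to0.
\end{equation}
From now on $v$ is any fixed function with these properties. Changing $v$ on a bounded interval only changes $K$, so we take $v$ constant near $0$. We set $G(\infty):=0$. Assumption \eqref{eq:mom} is in force throughout.

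Let $\PP_\lambda$ be the probability measure with density $S^\lambda/M(\lambda)$ with respect to $\PP$. Under $\PP_\lambda$ the mean and the variance of $\ln S$ are
\[
\mu(\lambda):=(\ln M)'(\lambda),\qquad \sigma^2(\lambda):=(\ln M)''(\lambda).
\]
The map $r\mapsto re^{\mu(v(r))}$ is continuous, with limits $0$ and $\infty$ at the two ends of $(0,\infty)$. Hence \eqref{eq:saddle} has a solution $r=r(x)$, $\lambda=\lambda(x)$ for every $x>0$. If there are several solutions we take any of them. In all cases $r,\lambda\to\infty$ as $x\to\infty$. For $\de\in[0,\infty)^d$ we write $p_\de(x)$ for the left-hand side of \eqref{eq:main}, and we put
\[
M_\de(\lambda):=\EE\Bigl\{\min_{i\le d}e^{-\delta_i}(U_i/a_i)_+^\lambda\Bigr\},\qquad
\Psi(x):=G(r)(r/x)^\lambda M(\lambda).
\]
Then \eqref{eq:main} reads $p_\de(x)\sim\Psi(x)M_\de(\lambda)/M(\lambda)$. Its accuracy is governed by
\[
\ve(r):=\sup_{t>0,\ t\ne r}\frac{|\mu(v(t))-\mu(v(r))|}{|\ln t-\ln r|}.
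\]

\begin{prop}\label{prop:main}
Let $F\in GMDA(w)$ have an infinite upper endpoint, and assume \eqref{eq:mom}.

{\rm (a)} If
\begin{equation}\label{eq:cond}
\lim_{r\to\infty}rv'(r)\,\sigma^2(v(r))=0,
\end{equation}
then \eqref{eq:saddle} has a unique solution for large $x$, we have $\ve(r)\to0$, and \eqref{eq:main} holds locally uniformly in $\de\in[0,\infty)^d$.

{\rm (b)} With or without \eqref{eq:cond}, relation \eqref{eq:main} holds locally uniformly in $\de$ along every sequence $x\to\infty$ on which $\ve(r(x))\to0$.

{\rm (c)} For every $x>0$ such that $\ve:=\ve(r(x))\le1/2$,
\begin{equation}\label{eq:bound}
1-8\ve\le\frac{\EE\{G(x/S)\}}{\Psi(x)}\le1+5\ve.
\end{equation}
\end{prop}

The next statement shows that Proposition \ref{prop:main} contains \eqref{eq:old}, with no additional assumption on $F$.

\begin{cor}\label{cor:old}
In Model A, condition \eqref{eq:cond} holds for every $F\in GMDA(w)$ with an infinite upper endpoint, and \eqref{eq:main} reduces to \eqref{eq:old}.
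\end{cor}

For smooth radii, condition \eqref{eq:cond} cannot be weakened.

\begin{prop}\label{prop:conv}
In the setting of Proposition \ref{prop:main}, let $v$ be non-decreasing, with a positive continuous derivative for large arguments. Suppose that $u\mapsto(e^uv'(e^u))^{-1/2}$ is Lipschitz continuous on some half-line $[u_0,\infty)$. Then $p(x)\sim\Psi(x)$ holds if and only if \eqref{eq:cond} holds.
\end{prop}

{\bf Remarks:} (a) If $S\le1$ and $\overline F=G$ on $[x,\infty)$, then $\EE\{G(x/S)\}=p(x)$. In that case \eqref{eq:bound} bounds the relative error at the finite threshold $x$.

(b) The order $\ve$ in \eqref{eq:bound} is optimal. Take $v(r)=\max(1,\ln r)$, and let $\ln S$ be normal with variance $\ve$. Then $\ve(r)=\ve$ for $r>e$, and by \eqref{eq:id} below the ratio in \eqref{eq:bound} tends to $(1+\ve)^{-1/2}$. This is the Gaussian regime of Balkema, Kl\"uppelberg and Resnick (1993), which \eqref{eq:cond} excludes.

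(c) Proposition \ref{prop:conv} applies to log-normal radii. It also applies to all radii with
\begin{equation}\label{eq:kotz}
\overline F(x)\sim K_0x^\beta\exp(-cx^\theta),\qquad K_0,c,\theta>0,\quad\beta\in\R,
\end{equation}
for which we take $v(r)=c\theta r^\theta-\beta$ for large $r$. Under \eqref{eq:kotz}, condition \eqref{eq:cond} becomes
\begin{equation}\label{eq:condK}
\lim_{\lambda\to\infty}\lambda\sigma^2(\lambda)=0.
\end{equation}

We give two examples which go beyond Model A.

{\bf Example 1.} (Log-normal radius) Suppose that $rv'(r)$ is bounded for large $r$. For a standard log-normal $R$ this holds with $v(r)=\ln r+1/\ln r$. Then \eqref{eq:cond} follows from $\sigma^2(\lambda)\to0$. If $S$ has a finite upper endpoint $b$, then its law under $\PP_\lambda$ increases stochastically to the point mass at $b$, so that $\sigma^2(\lambda)\le\EE_\lambda\{\ln^2(b/S)\}\to0$. Thus \eqref{eq:main} holds for \emph{every} bounded $\vk U$ with $\pk{S>0}>0$. Unbounded vectors are allowed as well. For instance, if the $U_i$ are independent and exponential, then $\sigma^2(\lambda)=(\ln\Gamma)''(\lambda+1)\to0$.

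{\bf Example 2.} (Random discounting) Assume \eqref{eq:kotz} and let $\vk U=e^{-T}\vk U^*$. Here $\vk U^*$ follows Model A, and $T\ge0$ is an independent infinitely divisible random variable with an arbitrary L\'evy measure $\Pi$. Variances add, so \eqref{eq:RVvar} below gives
\[
\lambda\sigma^2(\lambda)=\int_0^\infty\lambda t^2e^{-\lambda t}\,\Pi(dt)+O(1/\lambda).
\]
For $\lambda\ge1$ the integrand is at most $\min(t,1)$. Hence \eqref{eq:condK} holds by dominated convergence, and \eqref{eq:main} follows.

As a concrete case take $\overline F(x)=e^{-x^2/2}$ and $\EE\{e^{-\lambda T}\}=e^{-\alpha\sqrt\lambda}$ with $\alpha>0$. Then $\lambda=r^2$ and $\ln(r/x)=\alpha/(2r)+O(r^{-2})$. It follows that $r=x+\alpha/2+o(1)$ and $\overline F(r)(r/x)^\lambda\sim e^{\alpha^2/4}\overline F(x)$. With $S^*$ and $J_{\delta,\eta}$ referring to $\vk U^*$, we obtain from \eqref{eq:main} and \eqref{eq:RVM} that
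\[
p_{(\delta,\eta)}(x)\sim J_{\delta,\eta}\,\pk{S^*>1-x^{-2}}\exp\bigl(-x^2/2-\alpha x-\alpha^2/4\bigr).
\]
Putting $r=x$ in \eqref{eq:main} would miss the factor $e^{-\alpha^2/4}$. So the saddle point cannot be dispensed with.

\section{Tail Asymptotics For Arbitrary Dependence}
In this section $S$ is bounded, and nothing beyond $\pk{S>0}>0$ is assumed about $\vk U$. By rescaling $\vk a$ we may suppose that the upper endpoint of $S$ is $1$. We require that $v$ in \eqref{eq:G} be non-decreasing. In other words, $\ln R$ has an increasing hazard rate up to tail equivalence. All radii in Remark (c) have this property. The solution of \eqref{eq:saddle} is then unique.

\begin{prop}\label{prop:all}
Let $F$ satisfy \eqref{eq:G} and \eqref{eq:v} with $v$ non-decreasing, and let $\vk U$ be any random vector for which $S$ has upper endpoint $1$. Then there is an open set $\Ex\subset(0,\infty)$ with
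\[
\int_\Ex\frac{dx}{x}<\infty
\]
such that \eqref{eq:main} holds as $x\to\infty$, $x\notin\Ex$, locally uniformly in $\de\in[0,\infty)^d$. Moreover, $\EE\{G(x/S)\}\le\Psi(x)$ for all $x>0$, and
\begin{equation}\label{eq:int}
\int_{x_0}^\infty\Bigl(1-\frac{\EE\{G(x/S)\}}{\Psi(x)}\Bigr)\frac{dx}{x}\le-\mu(v(x_0)),\qquad x_0>0.
\end{equation}
\end{prop}

The right-hand side of \eqref{eq:int} tends to $0$ as $x_0\to\infty$. By Example 1, no exceptional set is needed when $rv'(r)$ is bounded. When $rv'(r)\to\infty$, as under \eqref{eq:kotz}, the set is needed, and the measure $dx/x$ cannot be replaced by an essentially larger one.

\begin{prop}\label{prop:sharp}
Let $F$ be as in Proposition \ref{prop:all}, with $rv'(r)\to\infty$. Let $\omega$ be a positive continuous function such that $\omega(x)\to\infty$. Then there exist a random variable $S\in(0,1)$ with upper endpoint $1$ and a Borel set $\Ex\subset[1,\infty)$ such that, for $\vk U=S\vk a$,
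\[
\int_\Ex\omega(x)\frac{dx}{x}=\infty\qquad\text{and}\qquad\lim_{x\to\infty,\ x\in\Ex}\frac{p(x)}{\Psi(x)}=0.
\]
\end{prop}

\section{Two Applications}
\subsection{Joint Conditional Excess Distribution}
Assume \eqref{eq:cond}. Dividing \eqref{eq:main} by its case $\de=\vk0$ gives, locally uniformly in $\de\in[0,\infty)^d$,
\begin{equation}\label{eq:excess}
\PP\Bigl\{\frac{\lambda(X_i-a_ix)}{a_ix}>\delta_i,\ i\le d\ \Big|\ X_i>a_ix,\ i\le d\Bigr\}\sim\frac{M_\de(\lambda)}{M(\lambda)}.
\end{equation}
The right-hand side is the survivor function under $\PP_\lambda$ of $(E+V_1,\dots,E+V_d)$. Here $V_i:=\lambda\ln(U_i/(a_iS))$, so that $\min_iV_i=0$, and $E$ is an independent unit exponential variable.

For large $x$ the function $\lambda(x)$ is continuous, and it tends to infinity. Hence the left-hand side of \eqref{eq:excess} converges if and only if $M_\de(\lambda)/M(\lambda)$ converges as $\lambda\to\infty$. This criterion does not involve $R$.

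The ratio $M_\de/M$ is also unchanged when $\vk U$ is multiplied by an independent positive factor. So the limit $J_{\delta,\eta}/J_{0,0}$, found in Hashorva (2012) for Model A, persists in Example 2. If $v$ is non-decreasing, then by Proposition \ref{prop:all} it persists under every bounded independent positive factor, outside a set of thresholds of finite logarithmic measure.

\subsection{Accuracy of Moment Bounds}
Put $Z:=\min_i(X_i/a_i)_+$. Markov's inequality gives $p(x)\le\inf_{t>0}x^{-t}\EE\{Z^t\}$. For the radii \eqref{eq:kotz} we can identify the factor lost in this bound. It depends on $\vk U$ only through the endpoint of $S$.

\begin{cor}\label{cor:mom}
Assume \eqref{eq:kotz}, and let $S$ have upper endpoint $b\in(0,\infty)$. Then
\begin{equation}\label{eq:markov}
p(x)\sim\frac{1}{\sqrt{2\pi c\,(x/b)^\theta}}\ \inf_{t>0}\frac{\EE\{Z^t\}}{x^t}
\end{equation}
as $x\to\infty$ outside a set of finite logarithmic measure. The relation holds without an exceptional set if and only if \eqref{eq:condK} holds.
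\end{cor}

For instance, let $\vk\zeta$ be a standard Gaussian vector in $\R^m$. Let $g:\R^m\to\R$ be measurable and positively homogeneous of order one, with essential supremum $b\in(0,\infty)$ on the unit sphere. Taking $d=1$, $a_1=1$, $R=|\vk\zeta|$ and $U_1=g(\vk\zeta/|\vk\zeta|)$, we get
\[
\pk{g(\vk\zeta)>x}\sim\frac{b}{\sqrt\pi\,x}\ \inf_{t>0}\frac{\EE\{g(\vk\zeta)_+^t\}}{x^t}
\]
outside a set of finite logarithmic measure. This is less explicit than the expansions of Hashorva, Korshunov and Piterbarg (2015), but it does not even require continuity of $g$.

\section{Proofs}
We begin with the inequality on which Proposition \ref{prop:main} rests.

\begin{lem}\label{lem:key}
Let $\xi$ be a centred random variable such that $\psi(t):=\ln\EE\{e^{t\xi}\}$ is finite on an open interval $I\ni0$. Let $k:\R\to I$ be continuous, and suppose that for some $\ve\in[0,1/2]$
\[
|\psi'(k(s))|\le\ve|s|,\qquad s\in\R.
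\]
Then $B(s):=\int_0^sk(y)\,dy$ satisfies
\[
\EE\{(e^{B(\xi)}-1)_+\}\le5\ve,\qquad\EE\{(1-e^{B(\xi)})_+\}\le8\ve.
\]
\end{lem}

\textsc{Proof of Lemma} \ref{lem:key}.
We may assume that $\ve>0$ and that $\xi$ is not almost surely $0$. Put $n:=1/\ve\ge2$. Replacing $\xi$ and $k(s)$ by $-\xi$ and $-k(-s)$ preserves the hypothesis and the variable $B(\xi)$. It therefore suffices to bound the contributions of $\{\xi>0\}$ to the two expectations by $5/(2n)$ and $4/n$, respectively. Define
\[
Q(s):=\sup_{t\in I}\,(ts-n\psi(t))\in[0,\infty].
\]
Since $\psi\ge0$, we have $Q(0)=0$, and the supremum may be restricted to those $t$ with $ts\ge0$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:BQ}
-Q(-s)\le B(s)\le Q(s),\qquad s\ge0.
\end{equation}
Let $0\le y<y'$. As $n\psi'(k(y))\le y$, the concave function $t\mapsto ty-n\psi(t)$ is non-decreasing to the left of $k(y)$. So $Q(y)$ is a supremum over $t\ge k(y)$, and hence
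\[
Q(y')\ge Q(y)+k(y)(y'-y).
\]
In the same way $n\psi'(k(y))\ge-y$ shows that $Q(-y)$ is a supremum over $t\le k(y)$. Therefore $Q(-y')\ge Q(-y)-k(y)(y'-y)$. We iterate both inequalities along a partition of $[0,s]$ and let its mesh tend to $0$. This gives \eqref{eq:BQ}.

\emph{Step 2.} Put $m:=e^\psi$, $\nu:=\EE\{\xi_+^2\}>0$ and $I_+:=I\cap[0,\infty)$. For $t\in I_+$ we have $m(t)=1+\EE\{e^{t\xi}-1-t\xi\}\ge1+\nu t^2/2$. Thus for $s>0$
\[
\frac{1+ts}{m(t)^n}\le\frac{1+ts}{1+n\nu t^2/2}\le1+(ts-n\nu t^2/2)_+\le1+\frac{s^2}{2n\nu}.
\]
Write $e^{ts}=1+ts+\int_0^ts(e^{ys}-1)\,dy$ and use that $m$ increases on $I_+$. We get
\[
e^{Q(s)}-1=\sup_{t\in I_+}\frac{e^{ts}}{m(t)^n}-1\le\frac{s^2}{2n\nu}+\int_{I_+}\frac{s(e^{ys}-1)}{m(y)^n}\,dy.
\]
For $y\in I_+$ the variable $\xi(e^{y\xi}-1)$ is non-negative and has mean $m'(y)$. By \eqref{eq:BQ},
\[
\EE\{(e^{B(\xi)}-1)_+;\,\xi>0\}\le\frac1{2n}+\int_{I_+}\frac{m'(y)}{m(y)^n}\,dy\le\frac1{2n}+\frac1{n-1}\le\frac5{2n}.
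\]

\emph{Step 3.} The remaining bound is trivial if $\pk{\xi>0}\le4/n$. Otherwise, by continuity there is $c>0$ such that $W:=\min(\xi_+/c,1)$ satisfies $\EE\{W^2\}=4/n$. The function $e^{-y}-1+y$ is non-negative on $\R$, increasing on $[0,\infty)$, and at least $y^2/3$ on $[0,1]$. Therefore
\[
\EE\{e^{-t\xi/c}\}\ge1+t^2\EE\{W^2\}/3,\qquad 0\le t\le1.
\]
Regard $\psi$ as a convex function from $\R$ to $[0,\infty]$. Since $\ln(1+y)\ge3y/4$ on $[0,1/3]$, we have $n\psi(-t/c)\ge t^2$ for $0\le t\le1$. By convexity, $n\psi(-t/c)\ge t$ for $t\ge1$. Hence for $0<s\le c$
\[
Q(-s)\le\sup_{t\ge0}\bigl(ts/c-\min(t^2,t)\bigr)\le s^2/c^2.
\]
On $\{\xi>0\}$, \eqref{eq:BQ} now gives $(1-e^{B(\xi)})_+\le\min(1,Q(-\xi))\le W^2$. Taking expectations completes the proof. \QED

\medskip
The remaining proofs use logarithmic coordinates. Put
\[
h(z):=v(e^z),\quad H(z):=-\ln G(e^z),\quad N(z):=\mu(h(z)),\quad q(z):=\overline F(e^z)/G(e^z).
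\]
Then $H'=h$, the function $q$ is bounded with $q(z)\to1$ as $z\to\infty$, and $(1/h)'(z)\to0$ by \eqref{eq:v}. The function $N$ is locally absolutely continuous and constant near $-\infty$. Condition \eqref{eq:cond} says that $N'(z)\to0$. With $u:=\ln r$ we have
\[
\lambda=h(u),\qquad\ln x=u+N(u),\qquad\ve(r)=\sup_{s\ne0}\frac{|N(u+s)-N(u)|}{|s|}.
\]
Under $\PP_\lambda$ we have $S>0$ almost surely. Define
\[
\xi:=\mu(\lambda)-\ln S,\qquad k(s):=\lambda-h(u+s),\qquad B(s):=\lambda s-H(u+s)+H(u),
\]
so that $B(s)=\int_0^sk(y)\,dy$. Since $\ln(x/S)=u+\xi$, on $\{S>0\}$ we have $G(x/S)=G(r)(r/x)^\lambda S^\lambda e^{B(\xi)}$. Consequently
\begin{equation}\label{eq:id}
\frac{\EE\{G(x/S)\}}{\Psi(x)}=\EE_\lambda\{e^{B(\xi)}\},\qquad
\frac{p(x)}{\Psi(x)}=\EE_\lambda\{q(u+\xi)e^{B(\xi)}\}.
\end{equation}
Under $\PP_\lambda$ the variable $\xi$ is centred. On $I=(-\infty,\lambda)$ its cumulant generating function is $\psi(t)=t\mu(\lambda)+\ln M(\lambda-t)-\ln M(\lambda)$. The function $k$ takes its values in $I$, and
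\begin{equation}\label{eq:psi}
\psi'(t)=\mu(\lambda)-\mu(\lambda-t),\qquad\psi'(k(s))=N(u)-N(u+s).
\end{equation}
We shall also use that the laws of $S$ under $\PP_\lambda$ have a monotone likelihood ratio, and so increase stochastically with $\lambda$. If $S$ has a finite upper endpoint $b$, then $\mu(\lambda)\to\ln b$.

\medskip
\textsc{Proof of Proposition} \ref{prop:main}.
Part (c) follows from \eqref{eq:id}, \eqref{eq:psi} and Lemma \ref{lem:key}.

Next, let $f$ be locally absolutely continuous and constant near $-\infty$, with $f'(z)\to0$ as $z\to\infty$. Then
\begin{equation}\label{eq:slope}
\lim_{u\to\infty}\ \sup_{s\ne0}\frac{|f(u+s)-f(u)|}{|s|}=0.
\end{equation}
Indeed, suppose that $|f'|\le\kappa$ on $[z_0,\infty)$ and $|f-f(z_0)|\le C$ on $(-\infty,z_0]$. Then for $u>z_0$ the supremum is at most $\kappa+C/(u-z_0)$.

Under \eqref{eq:cond} we may take $f=N$, which gives $\ve(r)\to0$. Moreover $u+N(u)$ is then strictly increasing for large $u$, and it is bounded above on every left half-line. This gives the uniqueness in (a). So (a) follows from (b).

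To prove (b), let $x\to\infty$ along a sequence on which $\ve(r)\to0$. Convergence in probability refers to $\PP_\lambda$. By Lemma \ref{lem:key},
\begin{equation}\label{eq:L1}
\EE_\lambda|e^{B(\xi)}-1|\le13\ve(r)\to0.
\end{equation}
We have $\EE_\lambda|\xi|=2\EE_\lambda\{\xi_+\}\le2|N(u)|+2\EE_\lambda\{(-\ln S)_+\}$. The last term is finite and non-increasing in $\lambda$, and $|N(u)|\le|N(0)|+\ve(r)u$. So $\EE_\lambda|\xi|=o(u)$, and
\begin{equation}\label{eq:large}
u+\xi\to\infty\quad\text{in probability}.
\end{equation}

The shifts $\de$ are handled through the random increasing function
\[
\Delta(t):=H(u+\xi+t/\lambda)-H(u+\xi)=t+B(\xi)-B(\xi+t/\lambda).
\]
We claim that for every $A>0$
\begin{equation}\label{eq:Delta}
\sup_{0\le t\le A}|\Delta(t)-t|\to0\quad\text{in probability}.
\end{equation}
Let $E$ be a unit exponential variable independent of $\xi$. The centred variable $\xi_1:=\xi+(E-1)/\lambda$ has a cumulant generating function $\psi_1$ which is finite on $I$, and $\psi_1'(t)=\psi'(t)+1/(\lambda-t)-1/\lambda$. Thus
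\[
\psi_1'(k(s))=N(u)-N(u+s)+\frac1{h(u+s)}-\frac1{h(u)}.
\]
By \eqref{eq:slope} with $f=1/h$, Lemma \ref{lem:key} applies to $\xi_1$ with a constant that tends to $0$. Hence both $B(\xi)$ and $B(\xi_1)$ tend to $0$ in probability. So does their difference $D:=\Delta(E-1)-(E-1)$.

Fix $t\ge0$ and $\kappa\in(0,1)$. By monotonicity of $\Delta$ and independence,
\begin{align*}
\PP_\lambda\{\Delta(t)>t+2\kappa\}\,\pk{t<E-1<t+\kappa}&\le\PP_\lambda\{D>\kappa\},\\
\PP_\lambda\{\Delta(t)<t-2\kappa\}\,\pk{t-\kappa<E-1<t}&\le\PP_\lambda\{D<-\kappa\}.
\end{align*}
The factors involving $E$ are positive constants. Therefore $\Delta(t)\to t$ in probability for each $t\ge0$, and \eqref{eq:Delta} follows by monotonicity.

Now let $\de\in[0,A]^d$ and $\delta_i':=\lambda\ln(1+\delta_i/\lambda)\in[0,A]$. On $\{S>0\}$ define $\tau\in[0,A]$ by $\min_ie^{-\delta_i'}(U_i/a_i)^\lambda=S^\lambda e^{-\tau}$. Conditioning on $\vk U$ gives
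\[
p_\de(x)=\EE\{\overline F(xe^{\tau/\lambda}/S);\,S>0\}
=\Psi(x)\,\EE_\lambda\bigl\{q(u+\xi+\tau/\lambda)\,e^{-\Delta(\tau)}\,e^{B(\xi)}\bigr\}.
\]
The variable $q(u+\xi+\tau/\lambda)e^{-\Delta(\tau)}$ is bounded by $\sup q$. By \eqref{eq:large} and \eqref{eq:Delta}, its difference from $e^{-\tau}$ tends to $0$ in probability, uniformly in $\de$. Together with \eqref{eq:L1} this yields
\[
\frac{p_\de(x)}{\Psi(x)}=\EE_\lambda\{e^{-\tau}\}+o(1)=\frac{M_{\de'}(\lambda)}{M(\lambda)}+o(1)
\]
uniformly in $\de\in[0,A]^d$. The last ratio is at least $e^{-A}$. Finally, $\delta_i'-\delta_i\to0$ uniformly, so $M_{\de'}(\lambda)\sim M_\de(\lambda)$ uniformly. This proves \eqref{eq:main}. \QED

\medskip
\textsc{Proof of Corollary} \ref{cor:old}.
Let $\gamma\ge0$ be the index of regular variation of $\pk{S>1-t}$. Karamata's theorem on Laplace transforms (Bingham et al.\ (1987), Section 1.7), applied to $-\ln S$, gives $M(\lambda)\sim\Gamma(\gamma+1)\pk{S>1-1/\lambda}$. Since $y^2\le8e^{y/2}$ for $y\ge0$,
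\begin{equation}\label{eq:RVvar}
\lambda^2\bigl(\sigma^2(\lambda)+\mu(\lambda)^2\bigr)=\EE_\lambda\{(\lambda\ln S)^2\}\le8M(\lambda/2)/M(\lambda)=O(1).
\end{equation}
So \eqref{eq:cond} follows from \eqref{eq:v}. We also get $0\le\ln(r/x)=O(1/\lambda)$. As $(1/h)'\to0$, we have $h/\lambda\to1$ uniformly on $[\ln x,\ln r]$. Hence $\lambda\sim xw(x)$ and $\overline F(r)(r/x)^\lambda\sim\overline F(x)$. Further,
\[
M_{(\delta,\eta)}(\lambda)=\int_\delta^\infty\pk{U_1>e^{-(s-\delta)/\lambda},\ U_2>ae^{-(s-\eta)/\lambda}}\,e^{-s}\,ds.
\]
Divide the probability in the integrand by $\pk{S>1-1/\lambda}$. By \eqref{eq:modelA} and monotonicity in $s$, the quotient tends to $\varphi(s,\delta,\eta)$ at every continuity point $s$. By Potter's bounds it is at most $C(1+s)^{\gamma+1}$. Therefore
\begin{equation}\label{eq:RVM}
M_{(\delta,\eta)}(\lambda)\sim J_{\delta,\eta}\,\pk{S>1-1/\lambda}.
\end{equation}
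Normalising the shifts by $xw(x)$ instead of $\lambda$ changes $\delta$ and $\eta$ by $o(1)$. By the local uniformity in \eqref{eq:main} this has no asymptotic effect, and \eqref{eq:old} follows. \QED

\medskip
\textsc{Proof of Proposition} \ref{prop:conv}.
Only the necessity of \eqref{eq:cond} remains to be shown, so assume that $p(x)\sim\Psi(x)$. Since $h$ is non-decreasing, $x\mapsto u$ is an increasing bijection onto $\R$, and $B$ is concave with maximum $B(0)=0$. Fix $z_0$ and let $u>z_0+1$. On $\{u+\xi\le z_0\}$ we have
\[
B(\xi)\le B(z_0-u)\le h(z_0+1)-\lambda\to-\infty.
\]
As $q$ is bounded and tends to $1$, \eqref{eq:id} gives $\EE_\lambda\{e^{B(\xi)}\}\to1$. Hence $B(\xi)\to0$ in probability as $u\to\infty$.

Let $L>0$ be a Lipschitz constant of $g:=(h')^{-1/2}$. Put $c:=1/(4L)$ and $V_u:=[u-cg(u),u+cg(u)]$. For large $u$ we have $g(u)\le2Lu$, so $V_u\subset[u/2,\infty)$. On $V_u$ we have $|g-g(u)|\le g(u)/4$, and thus
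\begin{equation}\label{eq:window}
\tfrac12g(u)^{-2}\le h'(z)\le2g(u)^{-2},\qquad z\in V_u.
\end{equation}
It follows that $-B(s)\ge\min(|s|/g(u),c)^2/4$. Therefore
\begin{equation}\label{eq:conc}
\lim_{u\to\infty}\PP_{h(u)}\{|\ln S-N(u)|>\kappa g(u)\}=0,\qquad\kappa>0.
\end{equation}

We claim that
\begin{equation}\label{eq:flat}
\sup_{z\in V_u}|N(z)-N(u)|=o(g(u)).
\end{equation}
If not, then by continuity there are $\kappa>0$, a sequence $u\to\infty$ and points $u'\in V_u$ with $|N(u')-N(u)|=3\kappa g(u)$. Put $\lambda':=h(u')$. The events
\[
A:=\{|\ln S-N(u)|\le\kappa g(u)\},\qquad A':=\{|\ln S-N(u')|\le\kappa g(u)\}
\]
are disjoint. By \eqref{eq:conc} we have $\PP_\lambda(A)\to1$ and $\PP_{\lambda'}(A')\to1$. The density $d\PP_{\lambda'}/d\PP_\lambda$ is proportional to $S^{\lambda'-\lambda}$, and $|\lambda'-\lambda|\le2c/g(u)$ by \eqref{eq:window}. So on $A\cup A'$ this density varies by a factor of at most $e^{10c\kappa}$. Hence
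\[
\PP_{\lambda'}(A')\,\PP_\lambda(A)\le e^{10c\kappa}\,\PP_\lambda(A')\,\PP_{\lambda'}(A).
\]
The left-hand side tends to $1$ and the right-hand side tends to $0$. This contradiction proves \eqref{eq:flat}.

By \eqref{eq:window}, $h(V_u)$ contains $[\lambda-t_u,\lambda+t_u]$, where $t_u:=c/(2g(u))$. From \eqref{eq:psi} and \eqref{eq:flat} we get $\psi(\pm t_u)\to0$. Since $y^2\le e^y+e^{-y}-2$,
\[
\frac{c^2}4\,h'(u)\sigma^2(\lambda)=t_u^2\,\EE_\lambda\{\xi^2\}\le e^{\psi(t_u)}+e^{\psi(-t_u)}-2\to0,
\]
which is \eqref{eq:cond}. \QED

\medskip
\textsc{Proof of Proposition} \ref{prop:all}.
The function $N$ is now non-decreasing and bounded, so $N'$ is integrable on $\R$. The function $u\mapsto\ve(e^u)$ is lower semicontinuous, and it is the larger of the two one-sided Hardy--Littlewood maximal functions of $N'$. By the weak-type maximal inequality, the open set $\{u:\ve(e^u)>1/j\}$ has Lebesgue measure at most $2j\|N'\|_1<\infty$. Choose $u_j$ such that its part in $(u_j,\infty)$ has measure at most $2^{-j}$. Let $\Ex_0$ be the union of these parts over $j\ge1$. Then $\Ex_0$ is open with measure at most $1$, and $\ve(e^u)\to0$ as $u\to\infty$ outside $\Ex_0$.

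The homeomorphism $u\mapsto u+N(u)$ maps $\Ex_0$ onto an open set of measure at most $1+\|N'\|_1$. So $\Ex:=\{e^{u+N(u)}:u\in\Ex_0\}$ has finite logarithmic measure. The first claim now follows from Proposition \ref{prop:main}(b).

Since $B\le0$, \eqref{eq:id} gives $\rho(y):=\EE\{G(e^y/S)\}/\Psi(e^y)\le1$. To prove \eqref{eq:int}, let $y=u+N(u)$ and $z\in\R$. Convexity of $H$ and of $\ln M$ gives
\[
-H(u)\le-H(z)+h(z)(z-u),\qquad\ln M(\lambda)-\lambda\mu(\lambda)\le\ln M(h(z))-h(z)\mu(\lambda).
\]
The two left-hand sides add up to $\ln\Psi(e^y)$. Hence
\[
\Psi(e^y)\le G(e^z)\,e^{h(z)(z-y)}M(h(z)),\qquad y,z\in\R.
\]
On $\{S>0\}$ we choose $z=y-\ln S$ and obtain $G(e^y/S)/\Psi(e^y)\ge S^{h(z)}/M(h(z))$. Let $y_0:=\ln x_0<y_1$. We integrate over $y\in[y_0,y_1]$, change the variable from $y$ to $z$, and take expectations. This gives
\begin{align*}
\int_{y_0}^{y_1}\rho(y)\,dy&\ge\int_\R\PP_{h(z)}\{y_0\le z+\ln S\le y_1\}\,dz\\
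&\ge\int_{y_0}^{y_1}\PP_{h(y_0)}\{-\ln S\le z-y_0\}\,dz.
\end{align*}
In the second step we used $S\le1$ and stochastic monotonicity. Consequently
\[
\int_{y_0}^{y_1}(1-\rho(y))\,dy\le\int_0^\infty\PP_{h(y_0)}\{-\ln S>t\}\,dt=-\mu(v(x_0)).
\]
Letting $y_1\to\infty$ proves \eqref{eq:int}. \QED

\medskip
\textsc{Proof of Proposition} \ref{prop:sharp}.
For $j\ge0$ put $z_j:=-2^{-j}$ and $\ell_j:=2^{-j}/6$. Let $I_j:=[z_j+\ell_j,z_j+2\ell_j]$, which is the middle third of $[z_j,z_{j+1}]$. Choose $u_j\ge j+1$ such that
\[
\ell_j^2h'(z)\ge j\quad\text{and}\quad\omega(e^z)\ge2^j\qquad\text{for }z\ge u_j-1.
\]
Let $\ln S$ take exactly the values $z_j$, each with positive probability, in such a way that $\pk{\ln S>z_j}\le e^{-h(u_j)}/7$ for all $j$.

Since $S^\lambda/M(\lambda)\le e^\lambda$, we have $\PP_{h(u_j)}\{\ln S>z_j\}\le1/7$. Hence $N(u_j)\le z_j+2^{-j}/7<z_j+\ell_j$. The function $N$ is continuous and increases to $0$. So the sets $N^{-1}(I_j)\subset(u_j,\infty)$ are disjoint compact intervals, and $N$ maps them onto the $I_j$. Their images $Y_j$ under $u\mapsto u+N(u)$ are disjoint compact intervals. Each $Y_j$ lies in $[u_j-1,\infty)$ and has length at least $\ell_j$. For $\Ex:=\bigcup_j\exp(Y_j)$ we obtain
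\[
\int_\Ex\omega(x)\frac{dx}x\ge\sum_j2^j\ell_j=\infty.
\]
If $\ln x\in Y_j$, then $\mu(\lambda)\in I_j$, and so $|\xi|\ge\ell_j$ almost surely. By concavity, $B(\xi)\le\max(B(\ell_j),B(-\ell_j))\le-j/2$. Now \eqref{eq:id} gives $p(x)/\Psi(x)\le e^{-j/2}\sup q$, and the claim follows. \QED

\medskip
\textsc{Proof of Corollary} \ref{cor:mom}.
Take $v(r)=c\theta r^\theta-\beta$ for $r\ge r_0$, with $r_0$ large, and $v$ constant on $(0,r_0]$. In view of Propositions \ref{prop:conv} and \ref{prop:all}, it suffices to show that
\begin{equation}\label{eq:inf}
\inf_{t>0}x^{-t}\EE\{Z^t\}\sim\sqrt{2\pi c\,(x/b)^\theta}\ \Psi(x),\qquad x\to\infty.
\end{equation}
For large $t$ let $H^*(t):=tz-H(z)$, where $h(z)=t$. With $\alpha:=(t+\beta)/\theta$ we have $e^{H^*(t)}=K_0(\alpha/(ce))^\alpha$. By Stirling's formula,
\[
\EE\{R^t\}=t\int_0^\infty s^{t-1}\overline F(s)\,ds\sim\frac{K_0t}{\theta}\,c^{-\alpha}\Gamma(\alpha)\sim\sqrt{2\pi t/\theta}\ e^{H^*(t)},\qquad t\to\infty.
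\]
Put $f(t):=H^*(t)+\ln M(t)-t\ln x$. Since $Z=RS$, we have $x^{-t}\EE\{Z^t\}\sim\sqrt{2\pi t/\theta}\,e^{f(t)}$ as $t\to\infty$, uniformly in $x$. Moreover
\[
f(\lambda)=\ln\Psi(x),\qquad f'(\lambda)=0,\qquad f''(t)\ge\frac1{\theta(t+\beta)}.
\]
Fix $\kappa\in(0,1)$. Then $f(\kappa\lambda)-f(\lambda)\to\infty$. So for large $x$ the log-convex function $t\mapsto x^{-t}\EE\{Z^t\}$ is larger at $\kappa\lambda$ than at $\lambda$, and its infimum may be taken over $t\ge\kappa\lambda$. The infimum therefore lies between $(\sqrt\kappa+o(1))\sqrt{2\pi\lambda/\theta}\,\Psi(x)$ and $(1+o(1))\sqrt{2\pi\lambda/\theta}\,\Psi(x)$. Finally, $x/r=e^{\mu(\lambda)}\to b$, so that $\lambda/\theta\sim c(x/b)^\theta$. Letting $\kappa\uparrow1$ proves \eqref{eq:inf}. \QED

\begin{thebibliography}{99}
\bibitem{AD} Arendarczyk, M., D\k{e}bicki, K. (2011) Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} {\bf 17}, 194--210.
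\bibitem{AHLT} Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T. (2017) Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.
\bibitem{BKR} Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993) Densities with Gaussian tails. \emph{Proc. London Math. Soc.} (3) {\bf 66}, 568--588.
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987) \emph{Regular Variation}. Cambridge University Press.
\bibitem{Br} Breiman, L. (1965) On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} {\bf 10}, 323--331.
\bibitem{DFH} D\k{e}bicki, K., Farkas, J., Hashorva, E. (2018) Extremes of randomly scaled Gumbel risks. \emph{J. Math. Anal. Appl.} {\bf 458}, 30--42. arXiv:1312.7132.
\bibitem{EOW} Engelke, S., Opitz, T., Wadsworth, J. (2019) Extremal dependence of random scale constructions. \emph{Extremes} {\bf 22}, 623--666. arXiv:1803.04221.
\bibitem{FS} Foug\`eres, A.-L., Soulier, P. (2010) Limit conditional distributions for bivariate vectors with polar representation. \emph{Stoch. Models} {\bf 26}, 54--77. arXiv:0904.0580.
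\bibitem{H} Hashorva, E. (2012) Exact tail asymptotics in bivariate scale mixture models. \emph{Extremes} {\bf 15}, 109--128. arXiv:0904.0966.
\bibitem{HKP} Hashorva, E., Korshunov, D., Piterbarg, V.I. (2015) Asymptotic expansion of Gaussian chaos via probabilistic approach. \emph{Extremes} {\bf 18}, 315--347. arXiv:1307.5857.
\bibitem{HLP} Hashorva, E., Ling, C., Peng, Z. (2013) Tail asymptotics of deflated risks. arXiv:1305.2586.
\bibitem{HPT} Hashorva, E., Pakes, A.G., Tang, Q. (2010) Asymptotics of random contractions. \emph{Insurance Math. Econom.} {\bf 47}, 405--414.
\bibitem{I} Ievlev, P. (2026) Laplace asymptotics near stratified minimum sets. arXiv:2608.02626.
\bibitem{Re} Resnick, S.I. (1987) \emph{Extreme Values, Regular Variation and Point Processes}. Springer, New York.
\bibitem{Ro} Rosenbloom, P.C. (1962) Probability and entire functions. In: \emph{Studies in Mathematical Analysis and Related Topics}, Stanford University Press, 325--332.
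\end{thebibliography}

\end{document}
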